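\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\aC}{\overline{\mathsf{C}}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bSig}{\mathbf{\Sigma}}

\begin{document}

\title{How Much Approximate Capacity Can an Energy-Efficient Schedule Lose in Half-Duplex Relay Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies networks of $n$ half-duplex relays in which at most $k$ relays may transmit at a time, and asks which fraction of the approximate capacity survives in the worst case. For diamond networks without relay-to-relay links, the fraction is exactly $1-1/m(k)$, where $m$ is the renewal function of the uniform distribution. In particular, one transmitting relay at a time guarantees $1-1/e$. For interconnected relays, let $\tau$ be the smallest number of relays that meet all relay-to-relay links. A fraction $k/(k+U_\tau)$ is always retained, where $U_\tau\sim\tau\ln\tau$ does not depend on $n$ or on the link strengths. As $\tau\to\infty$, this guarantee is asymptotically exact for $k=o(\tau\ln\tau)$, and for no $k$ can $U_\tau$ be reduced by more than a factor $2+o(1)$. The results hold as stated in the linear deterministic model. In the Gaussian model, the guarantees hold up to an additive $(\tau+1)\log n$ bits.
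\end{abstract}

\section{Introduction}

A half-duplex relay cannot listen while it transmits. A network of $n$ such relays therefore moves among $2^n$ states, and its rate depends on the time spent in each. Optimizing this \emph{schedule} is a linear program. Its value, the \emph{approximate capacity}, is within $O(n)$ bits of the Shannon capacity of a Gaussian network~\cite{ADT,NNC,CTKS}.

An optimal schedule needs only $n+1$ states~\cite{CTK}, but these states may have many relays on the air at once. Jain, Cardone and Mohajer~\cite{JCM} singled out the states with at most one transmitting relay, which save energy and ease synchronization. For linear deterministic networks with interconnected relays, they gave a determinant condition under which these states are optimal. This leaves open what such a schedule achieves when the condition fails, and how many simultaneous transmitters a network needs in order to come close to its approximate capacity.

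In this work, we answer both questions in the worst case over all link strengths. If the relays are not interconnected, one, two and three simultaneous transmitters retain about $63.2\%$, $78.6\%$ and $85.0\%$ of the approximate capacity, for every $n$. We find the best possible fraction for every limit on the peak or on the average number of transmitters. If the relays are interconnected, the loss is governed by the vertex cover number $\tau$ of the relay-to-relay links. For large $\tau$ and any $\varepsilon\in(0,1/2]$, a number of transmitters of order $\varepsilon^{-1}\tau\ln\tau$ is sufficient, and in the worst case necessary, to retain a fraction $1-\varepsilon$. With one transmitter, the worst-case fraction is $(1+o(1))/(\tau\ln\tau)$. In the Gaussian model, the guarantees carry an additive loss of $(\tau+1)\log n$ bits. We do not determine the exact fraction for a fixed $\tau\geq1$.

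\smallskip
\noindent{\bf Related Work.}
Conditions for the exact optimality of one transmitting relay appear in~\cite{JECM,JCM}. Fractional guarantees have been studied for network simplification, where all but a fixed set of relays are discarded. In full-duplex diamond networks, $k$ relays retain a fraction $k/(k+1)$~\cite{NOF}. In half-duplex diamond networks, the best relay retains $1/(2+2\cos\frac{2\pi}{n+2})$~\cite{JMC}, and two relays that take turns retain $1/2$~\cite{BFO}. See~\cite{CEFT} for other subnetworks and~\cite{ESF} for layered full-duplex networks. Our constraint differs in that the transmitting set may rotate through all the relays. To our knowledge, the fraction $1/2$ from~\cite{BFO} was the best guarantee for one transmitter at a time, and no guarantee independent of $n$ was known for interconnected relays.

We use several existing ideas. The reduction to a chain of cuts is from~\cite{CTK}, and the network in Section~\ref{sec:tight1} is a doubled version of one in~\cite{NOF}. Our proof for $\tau=0$ reduces scheduling to a game on an interval. For integer budgets this is the inspection game solved by Diamond~\cite{Diamond}, and its first value, $1/e$, also arises in robust pricing~\cite{BS}. We include a short solution that covers real budgets. The threshold rule in Section~\ref{sec:proof2} is in the spirit of streaming submodular maximization~\cite{BMKK} and online row sampling~\cite{CMP}.

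\smallskip
\noindent{\bf Paper Organization.}
Section~\ref{sec:model} defines the two channel models and the energy constraints. Section~\ref{sec:main} states three theorems, which are proved in Sections~\ref{sec:proof1}--\ref{sec:proof3}. Two lemmas are proved in the appendices.

\section{Notation and System Model}
\label{sec:model}

\noindent\emph{Notation:} We write $[a:b]$ for the integers from $a$ to $b$, and $[b]=[1:b]$. For a vector $x$, we let $x(A)=\sum_{j\in A}x_j$. A maximum over the empty set is $0$. Logarithms written $\log$ are binary, and $*$ is the conjugate transpose.

A source $s$ sends a message to a destination $d$ through the single-antenna relays $[n]$. There is no link from $s$ to $d$, and the relays may be linked to each other arbitrarily. A \emph{state} $\cS\subseteq[n]$ is the set of transmitting relays, and the other relays listen. A \emph{cut} $\Omega\subseteq[n]$ is the set of relays on the side of $s$. Let $\bF^\Omega_\cS$ be the transfer matrix from $\{s\}\cup(\Omega\cap\cS)$ to $\{d\}\cup(\Omega^c\cap\cS^c)$. We consider two models, each with a cut value $f^\Omega_\cS$ and a slack $\beta$.

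\emph{Linear deterministic model~\cite{ADT}.} The link from $j$ to $i$ has an integer capacity $\eta_{ij}\geq0$. It acts on $\mathbb{F}_2^\eta$ by $\bD^{\eta-\eta_{ij}}$, where $\eta=\max\eta_{ij}$ and $\bD$ is the $\eta\times\eta$ shift matrix. We set
\[
f^\Omega_\cS=\operatorname{rank}\bF^\Omega_\cS,\qquad \beta=0.
\]

\emph{Gaussian model.} The link from $j$ to $i$ has gain $h_{ij}\in\mathbb{C}$, and all powers and noise variances equal one. We set
\[
f^\Omega_\cS=\log\det\big(\mathbf{I}+\bF^\Omega_\cS(\bF^\Omega_\cS)^*\big),\qquad\beta=\log n.
\]

A schedule $\bm\lambda$ is a probability distribution on the states, and its rate is
\[
\sR(\bm\lambda)=\min_{\Omega\subseteq[n]}\sum_{\cS}\lambda_\cS f^\Omega_\cS .
\]
The approximate capacity is $\sC=\max_{\bm\lambda}\sR(\bm\lambda)$. For an integer $k\geq1$ and a real $\kappa>0$, we define
\begin{align*}
\sC_k&=\max\{\sR(\bm\lambda):\lambda_\cS=0\text{ whenever }|\cS|>k\},\\
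\aC_\kappa&=\max\{\sR(\bm\lambda):\textstyle\sum_\cS\lambda_\cS|\cS|\leq\kappa\}.
\end{align*}
Thus $\sC_k\leq\aC_k\leq\sC$, and the condition in~\cite{JCM} is a sufficient condition for $\sC_1=\sC$.

The \emph{cover number} $\tau$ is the smallest size of a set $\cH\subseteq[n]$ that contains an endpoint of every nonzero relay-to-relay link. Links at $s$ and $d$ need not be covered. We call the relays in $\cH$ \emph{hubs} and the others \emph{ordinary}.

\smallskip
\noindent{\bf Example 1.} A diamond network without interconnections has $\tau=0$. Linking one relay to and from all the others gives $\tau=1$. A line of $n$ relays has $\tau=\lfloor n/2\rfloor$.\hfill$\diamond$

\section{Main Results: The Fraction Retained with Few Relays Transmitting}
\label{sec:main}

For $t\geq0$, let $m(t)$ be the expected number of independent uniform $(0,1)$ variables needed for their sum to exceed $t$. It is classical~\cite[Ch.~XI]{Feller} that
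\[
m(t)=\sum_{j=0}^{\lfloor t\rfloor}\frac{(j-t)^je^{t-j}}{j!},
\]
and that $m(t)-2t\to2/3$. For instance, $m(1)=e$ and $m(2)=e^2-e$. Our first result settles the case $\tau=0$.

\begin{theorem}\label{thm1}
Let $\kappa>0$. The following hold in both models.

(a) Every network with $\tau=0$ has a schedule $\bm\lambda$ with at most $\kappa$ transmitting relays on average, at most $\lceil\kappa\rceil$ in every state, and
\[
\sR(\bm\lambda)\geq\Big(1-\frac1{m(\kappa)}\Big)\sC-\beta.
\]
In particular, $\sC_k\geq(1-1/m(k))\,\sC-\beta$ for all integers $k\geq1$.

(b) For every $\varepsilon>0$, there are networks with $\tau=0$, arbitrarily large $\sC$, and $\aC_\kappa/\sC\leq1-1/m(\kappa)+\varepsilon$.
\end{theorem}

\noindent{\bf Example 2.} Take two relays with $(\eta_{is},\eta_{di})=(2,1)$ and two with $(1,2)$. Letting one relay of each kind transmit, and then the other two, achieves $\sC=2$. With one transmitter at a time, let $x$ be the fraction of time given to the first kind. The cut formed by the first kind has value $1+x$, and the cut $[4]$ has value at most $2-x$. Hence $\sC_1\leq3/2$.\hfill$\diamond$

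\smallskip
The next two results concern arbitrary interconnections. Let
\[
U_\tau=(\tau+1)\big(\sqrt{\ln(\tau+1)}+3\big)^2=(1+o(1))\,\tau\ln\tau .
\]

\begin{theorem}\label{thm2}
In both models, every network with cover number $\tau$ satisfies, for every integer $k\geq1$,
\[
\sC_k\geq\frac{k}{k+U_\tau}\,\sC-(\tau+1)\beta .
\]
\end{theorem}

\begin{theorem}\label{thm3}
The following hold in both models.

(a) There are numbers $L_\tau=(1+o(1))\,\tau\ln\tau$ such that, for all sufficiently large $\tau$ and all $\kappa,\varepsilon>0$, some networks with cover number at most $\tau$ and arbitrarily large $\sC$ satisfy
\[
\frac{\aC_\kappa}{\sC}\leq\min\Big\{\frac{\kappa}{L_\tau},\ \frac{\kappa}{\kappa+L_\tau/2}\Big\}+\varepsilon .
\]

(b) Let $\Gamma$ be any directed graph on $[n]$ with vertex cover number $\tau\geq1$, and let $\kappa,\varepsilon>0$. Some networks whose relay-to-relay links are all edges of $\Gamma$ have arbitrarily large $\sC$ and $\aC_\kappa/\sC\leq2\kappa/\tau+\varepsilon$.
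\end{theorem}

\begin{rem}
Consider linear deterministic networks with cover number at most $\tau$, where $\tau\to\infty$. For $k=o(\tau\ln\tau)$, the infimum of $\sC_k/\sC$ is $(1+o(1))\,k/(\tau\ln\tau)$. For every $\rho\in(0,1)$, the smallest $k$ that guarantees $\sC_k\geq\rho\,\sC$ satisfies
\[
\frac{\rho}{1-\rho}\cdot\frac{L_\tau}{2}\leq k\leq\Big\lceil\frac{\rho}{1-\rho}\,U_\tau\Big\rceil .
\]
\end{rem}

\begin{rem}
Fix a family of relay interconnection graphs, and allow arbitrary link capacities, including on the links at $s$ and $d$. By Theorems~\ref{thm2} and~\ref{thm3}(b), one transmitter at a time retains a fixed positive fraction of $\sC$ on all the resulting linear deterministic networks if and only if the family has bounded vertex cover number.
\end{rem}

\begin{rem}
In the Gaussian model, the Shannon capacity is at most $\sC+O(n)$, and noisy network coding achieves $\sR(\bm\lambda)-O(n)$ with any fixed schedule $\bm\lambda$~\cite{NNC,CTKS}. Theorems~\ref{thm1}(a) and~\ref{thm2} therefore give achievable fractions of the Shannon capacity, up to a further $O(n)$ bits.
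\end{rem}

\begin{rem}
Reversing all links and exchanging $s$ with $d$ turns $f^\Omega_\cS$ into $f^{\Omega^c}_{\cS^c}$ and preserves $\tau$. Hence all three theorems also hold when the limit is on the number of listening relays.
\end{rem}

\subsection{Properties of $f^\Omega_\cS$}

The value $f^\Omega_\cS$ is submodular in $\Omega$~\cite{CTK}. Since $f^\Omega_\cS=f^\cS_\Omega$, it is also submodular in $\cS$. We need two consequences.

\begin{prop}\label{prop:basic}
Let $1\leq k\leq k'$ be integers.

(a) The relays can be relabeled so that some probability vector $(\mu_0,\dots,\mu_n)$ satisfies $\sum_b\mu_bf^{[b]}_\cS\leq\sC_k$ whenever $|\cS|\leq k$.

(b) $\sC_k\geq(k/k')\,\sC_{k'}$.
\end{prop}

\begin{proof}
(a) By the minimax theorem, some random cut $\Omega$ has $\EE f^\Omega_\cS\leq\sC_k$ for all $|\cS|\leq k$. Among random sets with given marginals, the one supported on a chain minimizes the mean of every submodular function; the minimum is the Lov\'asz extension~\cite[Ch.~44]{Schrijver}. Replace $\Omega$ by this random set, and label the relays in decreasing order of their marginals.

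(b) By submodularity, the average of $f^\Omega_{\cS'}$ over the $i$-element subsets $\cS'$ of $\cS$ is concave in $i$. It is also nonnegative. Thus replacing a state with $k<|\cS|\leq k'$ by a uniformly random $k$-element subset keeps a fraction at least $k/k'$ of every cut value on average.
\end{proof}

In our examples, we assign positive rational capacities to the links that are present. Given a multiple $M$ of their denominators, a link of capacity $c$ is realized by $\eta_{ij}=Mc$ or by $|h_{ij}|^2=2^{Mc}$. A \emph{star} is a set of links with a common transmitter or a common receiver.

\begin{prop}\label{prop:star}
In both models, $f^\Omega_\cS/M$ is at least the capacity of each link in $\bF^\Omega_\cS$. If these links form node-disjoint stars, then, as $M\to\infty$, $f^\Omega_\cS/M$ tends to the sum over the stars of their largest capacities.
\end{prop}

\begin{proof}
Passing to a submatrix does not increase the cut value. Disjoint stars give a block diagonal matrix. The value of one star is $\max\eta_{ij}$, or $\log(1+\sum|h_{ij}|^2)$.
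\end{proof}

We analyze the examples using only these two rules. It is understood that rates are divided by $M$ and that $M\to\infty$ last, which also makes $\sC$ arbitrarily large.

\section{Proof of Theorem~\ref{thm1}}
\label{sec:proof1}

For part (a), we split the flow of an optimal schedule among its states, and then thin each state at random. For part (b), we exhibit a network and a random cut against which no schedule does better.

Let $\nu(A)$ be the expected number of partial sums of independent uniform $(0,1)$ variables that lie in $A$, counting the empty sum. Then $m(t)=\nu([0,t])$, and we set $m(t)=0$ for $t<0$. The measure $\nu$ equals a unit atom at $0$ plus the convolution of $\nu$ with the uniform law. Hence $\nu$ has the positive density
\begin{equation}\label{eq:u}
u(t)=m(t)-m(t-1)
\end{equation}
on $(0,\infty)$, and, for $b\geq0$,
\begin{equation}\label{eq:renew}
\int_{[0,b]}\min\{1,b-a\}\,\nu(da)=m(b)-1 .
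\end{equation}

\subsection{Splitting the Flow Among the States}

Let $\tau=0$. In the linear deterministic model, put $g(A)=\max_{i\in A}\eta_{is}$ and $r_j=\eta_{dj}$. In the Gaussian model, put $g(A)=\log(1+\sum_{i\in A}|h_{is}|^2)$ and $r_j=\log(1+|h_{dj}|^2)$. In both cases,
\begin{equation}\label{eq:diamond}
f^\Omega_\cS-\beta\leq g(\Omega^c\setminus\cS)+\max_{j\in\Omega\cap\cS}r_j\leq f^\Omega_\cS .
\end{equation}

For a nondecreasing submodular function $g_1$ with $g_1(\varnothing)=0$, let $\mathcal{P}(g_1)=\{x\geq0:x(A)\leq g_1(A)\ \forall A\}$. Two such functions satisfy $\mathcal{P}(g_1+g_2)=\mathcal{P}(g_1)+\mathcal{P}(g_2)$ and, by Edmonds' polymatroid intersection theorem,
\[
\max_{x\in\mathcal{P}(g_1)\cap\mathcal{P}(g_2)}x([n])=\min_\Omega\,\{g_1(\Omega^c)+g_2(\Omega)\};
\]
see~\cite[Chs.~44 and~46]{Schrijver}. Apply these facts to the two middle terms of~\eqref{eq:diamond}, averaged over an optimal schedule $\bm\lambda^\star$. We obtain vectors $x^\cS\geq0$ such that $x=\sum_\cS\lambda^\star_\cS x^\cS$ has $x([n])\geq\sC-\beta$ and, for all $A\subseteq[n]$,
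\begin{equation}\label{eq:flow}
x(A)\leq\sum_\cS\lambda^\star_\cS\,g(A\setminus\cS),\qquad x^\cS(A)\leq\max_{j\in A\cap\cS}r_j .
\end{equation}
In particular, $x^\cS$ vanishes outside $\cS$.

\subsection{Thinning a State}

Fix $\cS$ and let $X=x^\cS([n])$. If $X=0$, put $\cS'=\varnothing$. Otherwise, partition $(0,X]$ into consecutive half-open intervals $I_j$ of length $x^\cS_j$, $j\in\cS$, in increasing order of $r_j$. By~\eqref{eq:flow}, every point of $I_j$ is at most $r_j$.

Let $p(t)=Xm(t)/m(\kappa)$, and let $\theta$ be uniform on $(0,1)$. Define
\[
\cS'=\{j\in\cS:p(t)\in I_j\text{ for some }t\in(\theta+\mathbb{Z})\cap(0,\kappa]\}.
\]
Then $|\cS'|\leq\lceil\kappa\rceil$ and $\EE|\cS'|\leq\kappa$.

Fix a cut $\Omega$, and let $\cT$ be the set of $t\in(0,\kappa]$ with $p(t)\in\bigcup_{j\in\Omega\cap\cS}I_j$. The increments $p(t)-p(t-1)$ are nonnegative and telescope along $\theta+\mathbb{Z}$. Hence
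\begin{align*}
\max_{j\in\Omega\cap\cS'}r_j&\geq\max_{t\in\cT\cap(\theta+\mathbb{Z})}p(t)\\
&\geq\sum_{t\in\cT\cap(\theta+\mathbb{Z})}\big(p(t)-p(t-1)\big).
\end{align*}
By~\eqref{eq:u}, the mean of the last sum is $\int_\cT p'(t)\,dt$, which is the length of $p(\cT)$. Since $p$ maps $(0,\kappa]$ onto $(X/m(\kappa),X]$, we get
\begin{equation}\label{eq:thin}
\EE\max_{j\in\Omega\cap\cS'}r_j\geq x^\cS(\Omega)-\frac{x^\cS([n])}{m(\kappa)} .
\end{equation}

Now draw $\cS$ from $\bm\lambda^\star$, and let $\bm\lambda$ be the law of $\cS'$. As $\cS'\subseteq\cS$, we have $g(\Omega^c\setminus\cS')\geq g(\Omega^c\setminus\cS)$. By~\eqref{eq:diamond}--\eqref{eq:thin}, every cut satisfies
\begin{align*}
\EE f^\Omega_{\cS'}&\geq x(\Omega^c)+x(\Omega)-\frac{x([n])}{m(\kappa)}\\
&\geq\Big(1-\frac1{m(\kappa)}\Big)(\sC-\beta).
\end{align*}
This proves part (a).

\subsection{A Matching Network}
\label{sec:tight1}

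For each $i\in[N]$, take two relays of \emph{type} $i$, with capacity $N+1-i$ from $s$ and capacity $i$ to $d$. Split the relays into two groups, each containing every type, and let each group transmit half of the time.

Fix a cut $\Omega$ and a group. Let $i$ be the largest type of this group in $\Omega$, with $i=0$ if there is none. The group contributes $i$ to the cut while it transmits. If $i<N$, it contributes at least $N-i$ while it listens, through its relay of type $i+1$. Thus $\sC\geq N$.

For the upper bound, let $\tilde\nu$ be the measure on $[0,\kappa]$ given by $\tilde\nu(A)=\nu(\kappa-A)$. Its total mass is $m(\kappa)$. The next lemma is proved in Appendix~\ref{app:renew}.

\begin{lemma}\label{lem:renew}
For a finite set $\cT\subseteq[0,\kappa]$, let $m_\cT(b)=\max\{m(t):t\in\cT,\ t\leq b\}$. Then
\[
\int\big(m(b)-m_\cT(b)\big)\,\tilde\nu(db)\geq m(\kappa)+u(\kappa)(\kappa-|\cT|).
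\]
\end{lemma}

Draw $b$ from $\tilde\nu/m(\kappa)$, and let $\Omega$ consist of all relays of type at most $v=Nm(b)/m(\kappa)$. Let $t_i$ be the smallest $t\geq0$ with $Nm(t)/m(\kappa)\geq i$. Given a state $\cS$, let $\cT$ be the set of the $t_i$ over the types present in $\cS$. The links at $s$ contribute at most $N-\lfloor v\rfloor$ to the cut. Since $i\leq v$ implies $t_i\leq b$, the links at $d$ contribute at most $Nm_\cT(b)/m(\kappa)$. Therefore
\[
f^\Omega_\cS\leq N+1-\frac{N}{m(\kappa)}\big(m(b)-m_\cT(b)\big).
\]
If $\cS$ is independent of $b$ and $\EE|\cS|\leq\kappa$, Lemma~\ref{lem:renew} gives $\EE[m(b)-m_\cT(b)]\geq1$. Hence $\aC_\kappa\leq N+1-N/m(\kappa)$, and a large $N$ proves part (b).

\section{Proof of Theorem~\ref{thm2}}
\label{sec:proof2}

The proof has three steps. We first write the cut values along a chain as sums of monotone terms, one for each hub and one for $d$. We then truncate these terms so that their mean sum is at most $\sC$. Finally, we track the truncated terms with few transmitters.

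Put $q=\tau+1$, $z=2+\sqrt{\ln q}$, and
\[
K=\max\{k,\lceil qz\rceil\},\qquad\gamma=\frac{K}{K+qz^2}\geq\frac1{z+1}.
\]
We will show that
\begin{equation}\label{eq:goal}
\sC_{K+\tau}\geq\gamma\,\sC-q\beta .
\end{equation}
The theorem then follows from Proposition~\ref{prop:basic}(b), because $qz\leq K\leq k+qz$ gives
\begin{align*}
\frac{K+\tau}{\gamma}&=K+\tau+qz^2+\frac{\tau qz^2}{K}\\
&\leq k+q(z+1)^2=k+U_\tau .
\end{align*}
In proving~\eqref{eq:goal}, we may assume that $\sC_{K+\tau}<\gamma\,\sC$. By Proposition~\ref{prop:basic}(a), we label the relays and choose $\mu$ so that
\begin{equation}\label{eq:dual}
\sum_{b=0}^n\mu_bf^{[b]}_{\cS'}\leq\sC_{K+\tau}\quad\text{whenever }|\cS'|\leq K+\tau .
\end{equation}
Let $v_1<\dots<v_\tau$ be the hubs, and give $d$ the label $v_q=n+1$.

\subsection{A Monotone Decomposition of the Cuts}

Use independent inputs, uniform in the linear deterministic model and standard complex Gaussian in the Gaussian model. Let $H$ denote entropy in the first model. In the second, let it denote the differential entropy of a set of outputs minus that of their noises. Cut values are then entropies of outputs, and conditional entropies of outputs are nonnegative.

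Fix a state $\cS$. Let $\cO=\cS\setminus\cH$ and $\cO_a=\cO\cap[a]$. For $a\in[0:n]$ and $\cJ\subseteq\cO_a$, let $Y$ be the outputs when only $s$, $\cS\cap\cH\cap[a]$ and $\cJ$ send. A hub in $\cS$ is given a dummy output that contains no signal. Let $A_a$ be the set of ordinary relays outside $\cS\cup[a]$, and define
\begin{align*}
c_0(a)&=H(Y_{A_a}),\\
c_l(a,\cJ)&=H(Y_{v_l}\mid Y_{v_{l+1}},\dots,Y_{v_q},Y_{A_a}),\quad l\in[q].
\end{align*}
The term $c_0(a)$ does not depend on $\cJ$, since ordinary relays do not hear each other.

\emph{For $l\in[q]$, the term $c_l(a,\cJ)$ is nondecreasing in $a$ and in $\cJ$.} Indeed, enlarging $a$ or $\cJ$ adds independent inputs and removes outputs from the conditioning. Conditioning on the added inputs and on the removed outputs restores the old value.

For $\cJ\subseteq\cO$, write $\cS(\cJ)=(\cS\cap\cH)\cup\cJ$. By the chain rule,
\begin{equation}\label{eq:chain}
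f^{[b]}_{\cS(\cJ)}\geq c_0(b)+\sum_{l:v_l>b}c_l(b,\cJ\cap[b]).
\end{equation}
The inequality comes from ignoring the outputs of the relays in $\cO\setminus\cJ$, so it is an equality for $\cJ=\cO$.

For $j\in\cO_a$, let $\Delta_l(j)=c_l(a,\cJ\cup\{j\})-c_l(a,\cJ)\geq0$, where $a$ and $\cJ$ will be clear from the context. Because of interference, a deficit in $c_l$ may take many relays to repair. The next lemma shows that one relay still gains as much as the deficit, up to $\beta$, if we also count its gains in the later terms. Its proof is in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:one}
For all $a\in[0:n]$, $\cJ\subseteq\cO_a$ and $l\in[q]$,
\[
c_l(a,\cO_a)-c_l(a,\cJ)\leq\beta+\max_{j\in\cO_a}\sum_{i=l}^q\Delta_i(j).
\]
\end{lemma}

\subsection{Truncation}

From now on, $\cS$ is drawn from an optimal unconstrained schedule. We construct a nondecreasing random sequence $\pi$, independent of $\cS$. Start with $\pi(-1)=-1$. For $b=0,\dots,n$, use a fresh coin to set $\pi(b)=b$ with a probability $p_b$, and $\pi(b)=\pi(b-1)$ otherwise. With the convention $c_l(-1,\varnothing)=0$, let
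\[
\tilde c_l(b)=c_l(\pi(b),\cO_{\pi(b)}).
\]
We choose $p_b$ so that
\begin{equation}\label{eq:trunc}
\EE\sum_{l:v_l>b}\tilde c_l(b)=\min\Big\{\sC,\ \EE\sum_{l:v_l>b}c_l(b,\cO_b)\Big\}.
\end{equation}
Such a choice exists. For $p_b=0$, the left side is at most $\sC$ by induction, and at most the second term of the minimum by monotonicity. For $p_b=1$, it equals the second term, and it is affine in $p_b$.

Let $B=\sum_{l=1}^q\tilde c_l(v_l-1)$. From~\eqref{eq:trunc}, $c_0\geq0$ and the equality case of~\eqref{eq:chain}, we obtain, for all $b\in[0:n]$,
\begin{equation}\label{eq:mean}
\EE\Big[c_0(b)+\sum_{l:v_l>b}\tilde c_l(b)\Big]\geq\sC,\qquad\EE B\leq q\,\sC .
\end{equation}

\subsection{Selecting the Transmitters}

Fix an outcome of $(\cS,\pi)$ with $B>0$. Define
\[
\delta=\frac{\gamma\,\sC}{(z-1)B},\qquad\alpha=\frac{z\gamma\,\sC}{(z-1)K},
\]
and, for $0\leq a\leq v_l$,
\[
\omega_l(a)=\delta+\sum_{b=a}^{v_l-1}\mu_b .
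\]
These weights are nondecreasing in $l$ and nonincreasing in $a$.

Start with $\cJ=\varnothing$ and scan $a=0,\dots,n$. At each $a$ with $\pi(a)=a$, add relays $j\in\cO_a$ to $\cJ$ one at a time, for as long as some $j$ has a \emph{score}
\begin{equation}\label{eq:score}
\sum_{l:v_l>a}\omega_l(a)\Delta_l(j)>\alpha .
\end{equation}
Only relays satisfying~\eqref{eq:score} for the current $\cJ$ are added. Let $\cJ_b$ be the set after step $b$. Note that $\cJ_b\subseteq\cO_{\pi(b)}$.

\smallskip
\noindent$\bullet$ \emph{Fewer than $K$ relays are selected.} Suppose otherwise, and freeze $\cJ$ after the $K$th addition. The scores of these additions sum to more than $K\alpha$. The score of an addition at step $a$ can be written as
\[
\delta\sum_{l:v_l>a}\Delta_l(j)+\sum_{b\geq a}\mu_b\sum_{l:v_l>b}\Delta_l(j).
\]
By monotonicity, the increments $\Delta_l$ made up to step $b$ sum to at most $c_l(\pi(b),\cJ_b)$. This is bounded both by $\tilde c_l(b)$ and by $c_l(b,\cJ\cap[b])$. We use the first bound, with $b=v_l-1$, for the terms in $\delta$, and the second for the other terms. Since $|\cS(\cJ)|\leq K+\tau$, it follows from~\eqref{eq:chain} and~\eqref{eq:dual} that the scores sum to at most
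\[
\delta B+\sum_b\mu_bf^{[b]}_{\cS(\cJ)}\leq\frac{\gamma\,\sC}{z-1}+\gamma\,\sC=K\alpha,
\]
a contradiction.

\smallskip
\noindent$\bullet$ \emph{Little is lost.} Let $b<v_l$, and suppose that $a=\pi(b)\geq0$. At the end of step $a$, no relay satisfies~\eqref{eq:score}. Since the weights are nondecreasing in $l$, every $j\in\cO_a$ then has $\sum_{i\geq l}\Delta_i(j)\leq\alpha/\omega_l(a)\leq\alpha/\omega_l(b)$. By Lemma~\ref{lem:one} and monotonicity, the final set $\cJ$ satisfies
\[
c_l(b,\cJ\cap[b])\geq\tilde c_l(b)-\beta-\frac{\alpha}{\omega_l(b)} .
\]
This also holds if $\pi(b)=-1$, because then $\tilde c_l(b)=0$. Next, $\mu_b=\omega_l(b)-\omega_l(b+1)$ gives
\[
\sum_{b<v_l}\frac{\mu_b}{\omega_l(b)}\leq\sum_{b<v_l}\ln\frac{\omega_l(b)}{\omega_l(b+1)}\leq\ln\Big(1+\frac1\delta\Big).
\]
Applying~\eqref{eq:dual} and~\eqref{eq:chain} to the state $\cS(\cJ)$, we conclude that
\begin{align}
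\sC_{K+\tau}\geq{}&\sum_b\mu_b\Big[c_0(b)+\sum_{l:v_l>b}\tilde c_l(b)\Big]\nonumber\\
&-q\beta-q\alpha\ln\Big(1+\frac{(z-1)B}{\gamma\,\sC}\Big).\label{eq:point}
\end{align}
If $B=0$, all the terms $\tilde c_l(b)$ in~\eqref{eq:point} vanish, and the inequality follows by taking $\cJ=\varnothing$.

We now take expectations in~\eqref{eq:point}, noting that $\alpha$ is not random. By Jensen's inequality, \eqref{eq:mean} and $1/\gamma\leq z+1$, the mean of the logarithm is at most
\[
\ln\big(1+q(z^2-1)\big)\leq(z-2)^2+2\ln z\leq z(z-1),
\]
where the last step uses $2\ln z\leq3z-4$ for $z\geq2$. Therefore
\[
\sC_{K+\tau}\geq\sC-q\beta-\frac{qz^2}{K}\gamma\,\sC=\gamma\,\sC-q\beta .
\]
This is~\eqref{eq:goal}, and Theorem~\ref{thm2} is proved.

\section{Proof of Theorem~\ref{thm3}}
\label{sec:proof3}

For part (a), we place the relays on a line. An ordinary relay forwards at rate $1/w$ over a distance $w$, so rate times distance is $1$ for each transmitter. A hub that hears all distances at once collects about $\ln\tau$ times as much.

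Some links will be \emph{strong}, meaning that their capacity is as large as we wish. Give a fraction $\varepsilon'>0$ of the time, in equal parts, to the $n+1$ states with $|\cS|\leq1$. By Proposition~\ref{prop:star}, every cut such that a strong link leaves $\{s\}\cup\Omega$ then has an arbitrarily large value. In lower bounds on $\sC$, we may therefore ignore these cuts, at the cost of a factor $1-\varepsilon'$.

\subsection{The Network}

For large $\tau$, let
\[
G=\lceil\ln\tau\rceil,\quad W=\Big\lfloor\frac{\tau}{G^2+2G}\Big\rfloor,\quad P=GW,\quad\Lambda=\ln\frac WG .
\]
Let $N$ be a large integer and $\cW=\frac1N\mathbb{Z}\cap[G,W]$. Define \emph{loads} $x_w>0$, $w\in\cW$, by $\sum_{w'\geq w}x_{w'}=1/w$. There are three kinds of relays.
\begin{itemize}
\item Each position $j\in[P+W]$ holds $G$ \emph{collectors}.
\item Each position $j\in[0:P-1]$ holds one \emph{distributor}.
\item For each collector, at position $j$ say, and each $w\in\cW$ with $j-w<P$, there is a \emph{carrier} of span $w$ and load $x_w$ at position $j-w$. A carrier consists of two twin relays, each with a link of capacity $1/w$ to that collector.
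\end{itemize}
For $y\in[0,P)$, let $\ell(y)$ be the total load of the carriers located in $[y,\lfloor y\rfloor+1)$. Both twins of a carrier at $y\geq0$ have a link of capacity $\ell(y)$ from the distributor at $\lfloor y\rfloor$.

The remaining links are strong. They go from $s$ to the distributor at $0$ and to all relays at negative positions, from each collector at $j<P$ to the distributor at $j$, and from each collector at $j\geq P$ to $d$. The collectors and distributors cover all relay-to-relay links, and there are $W(G^2+2G)\leq\tau$ of them.

\subsection{A Lower Bound on the Approximate Capacity}

Route half of the load of each carrier through each twin. For $j\in[0:P-1]$, the interval $[j,j+1)$ contains $G$ carriers of each span. Hence each distributor sends a total of $G\sum_wx_w=1$, and $\ell\leq1$. The collectors at a position $j<P$ also receive a total of $1$. The routing thus extends over the strong links to a flow from $s$ to $d$. Let $\Phi$ be its value.

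Use two states for equal times. In both, the distributors transmit and the collectors listen. In each carrier, one twin transmits in the first state and the other in the second. For a cut that no strong link leaves, the links in $\bF^\Omega_\cS$ form disjoint stars centered at distributors and collectors. By the definitions of $x_w$ and $\ell$, the largest capacity in a star is at least the total load of the carriers in it. The average cut value is therefore at least the flow leaving the cut, which is at least $\Phi$. Hence $\sC\geq(1-\varepsilon')\Phi$.

\subsection{An Upper Bound with Few Transmitters}

For $t\in(0,P)\setminus\frac1N\mathbb{Z}$, let $\Omega_t$ be the set of relays at positions below $t$. No strong link leaves this cut, and no link enters it from the side of $d$. Put $\psi(y)=\max\{1/w:w\in\cW,\ w>y\}$. Computing the flow across $\Omega_t$ gives
\begin{equation}\label{eq:Phi}
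\Phi=\ell(t)+G\sum_{j>t}\psi(j-t).
\end{equation}
For any state, $f^{\Omega_t}_\cS$ is at most the same sum with the following changes. The term $\ell(t)$ is kept only if the distributor at $\lfloor t\rfloor$ is in $\cS$. For each collector, the maximum that defines $\psi$ is restricted to its carriers that meet $\cS$.

We have
\begin{align*}
\int_0^W\psi(y)\,dy&=1+\sum_{w\in\cW,\,w>G}\frac1{Nw}\\
&\in\Big[1+\Lambda-\frac1N,\ 1+\Lambda\Big].
\end{align*}
Integrating~\eqref{eq:Phi} over $(0,1)$ thus gives $G\Lambda\leq\Phi\leq G(\Lambda+2)$.

A transmitting distributor contributes at most $1$ over an interval of length $1$. A transmitting twin of span $w$ contributes at most $1/w$ over an interval of length $w$. Hence
\begin{equation}\label{eq:first}
\int_0^Pf^{\Omega_t}_\cS\,dt\leq|\cS| .
\end{equation}

For a second bound, consider one of the $G(P-W)$ collectors at positions $j\in[W+1:P]$. Suppose that its carriers meeting $\cS$ have spans $w_1<\dots<w_J$, with $J\geq1$. Its contribution to the integral is at most
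\[
1+\sum_{i=2}^J\Big(1-\frac{w_{i-1}}{w_i}\Big)\leq1+\frac{2J\Lambda}{2J+\Lambda}.
\]
Here we used $\sum_i\ln(w_i/w_{i-1})\leq\Lambda$ and $1-e^{-y}\leq2y/(2+y)$ for $y\geq0$, where the right side is concave and increasing. This collector therefore falls short of its share of the integral of~\eqref{eq:Phi} by at least $\Lambda^2/(2J+\Lambda)-1/N$. The same holds for $J=0$.

Let $Q=G(P-W)\Lambda$, and let $\cS$ be random with $\EE|\cS|\leq\kappa$. By convexity in $J$,
\begin{equation}\label{eq:second}
\EE\int_0^Pf^{\Omega_t}_\cS\,dt\leq P\Phi-\frac{Q^2}{2\kappa+Q}+\frac{GP}{N}.
\end{equation}
Put $\sigma=Q/(PG(\Lambda+2))$, so that $Q\leq P\Phi\leq Q/\sigma$. Take $N$ large and $\varepsilon'$ small. Then~\eqref{eq:first} and~\eqref{eq:second} yield
\[
\frac{\aC_\kappa}{\sC}\leq\min\Big\{\frac\kappa Q,\ 1-\frac{\sigma Q}{2\kappa+Q}\Big\}+\varepsilon .
\]
As $\tau\to\infty$, we have $Q\sim\tau\ln\tau$ and $\sigma\to1$. Let $L_\tau=(2\sigma-1)Q\leq Q$. The minimum is clearly at most $\kappa/L_\tau$. It is also at most $2\kappa/(2\kappa+L_\tau)$. For $2\kappa\leq Q$, this follows from its first term. For $2\kappa\geq Q$, it follows from its second term, since
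\[
\sigma Q(2\kappa+L_\tau)-L_\tau(2\kappa+Q)=(1-\sigma)Q(2\kappa-L_\tau)\geq0 .
\]
This proves part (a).

\subsection{An Arbitrary Graph}

The endpoints of a maximal matching form a vertex cover, so $\Gamma$ has $r\geq\tau/2$ disjoint edges $a_i\to b_i$. Give these edges capacity $1$, add strong links $s\to a_i$ and $b_i\to d$, and use no other links. In the state $\{a_1,\dots,a_r\}$, every cut that no strong link leaves has value $r$. Thus $\sC\geq(1-\varepsilon')r$. The cut $\{a_1,\dots,a_r\}$ has value at most $|\cS|$ in every state $\cS$, so $\aC_\kappa\leq\kappa$. This proves part (b) and completes the proof of Theorem~\ref{thm3}.

\appendices

\section{Proof of Lemma~\ref{lem:renew}}
\label{app:renew}

Give the intervals $[a,b]\subseteq[0,\kappa]$ the measure $\nu(da)\,\tilde\nu(db)$. For a fixed $b$, the values of $a$ for which $[a,b]$ meets $\cT$ have $\nu$-measure $m_\cT(b)$. Hence $\int m_\cT\,d\tilde\nu$ is the measure of the intervals that meet $\cT$.

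Call an interval \emph{short} if $b-a<1$, and \emph{long} otherwise. By~\eqref{eq:u}, the left endpoints of the short intervals have marginal $u(\kappa-a)\,\nu(da)$, and their right endpoints have marginal $u(b)\,\tilde\nu(db)$. The intervals containing a point $t\in[0,\kappa]$ are those with $a\leq t$, less those with $b<t$. Taking into account the atom of $\nu$ at $0$, the short ones have measure
\[
u(\kappa)+\int_0^t\!u(\kappa-a)u(a)\,da-\int_0^t\!u(b)u(\kappa-b)\,db=u(\kappa).
\]
If $V$ is the measure of all long intervals, a union bound gives
\[
\int m_\cT\,d\tilde\nu\leq V+u(\kappa)|\cT| .
\]
Moreover, integrating over $t\in[0,\kappa]$ shows that the integral of $b-a$ over the short intervals is $\kappa\,u(\kappa)$. By~\eqref{eq:renew},
\begin{align*}
V+\kappa\,u(\kappa)&=\iint_{a\leq b}\min\{1,b-a\}\,\nu(da)\,\tilde\nu(db)\\
&=\int m\,d\tilde\nu-m(\kappa).
\end{align*}
Eliminating $V$ proves the lemma.

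\section{Proof of Lemma~\ref{lem:one}}
\label{app:one}

Consider only the outputs at $v_l,\dots,v_q$ and $A_a$. By the chain rule, and because $c_0(a)$ does not depend on $\cJ$, the sum $\sum_{i\geq l}\Delta_i(j)$ is the increase in their joint entropy when $j$ is added to $\cJ$. Let $\Delta$ be its maximum over $j\in\cO_a$.

\emph{Linear deterministic model.} Let $V$ and $V'$ be the spaces of possible output vectors for $\cJ$ and for $\cO_a$. Let $V_j$ be the space produced by relay $j$ alone, so that $V'=V+\sum_{j\in\cO_a}V_j$. Let $\bD$ act on the output of each node separately. It commutes with every link, so all these spaces are invariant under $\bD$.

The quotient $(V+V_j)/V$ has dimension at most $\Delta$, and $\bD$ is nilpotent on it. Hence $\bD^\Delta V_j\subseteq V$ for every $j$, and so $\bD^\Delta V'\subseteq V$.

Let $E$ be the space of output vectors that vanish outside node $v_l$. Then $c_l(a,\cJ)=\dim(V\cap E)$ and $c_l(a,\cO_a)=\dim(V'\cap E)$. The map $\bD^\Delta$ sends $V'\cap E$ into $V\cap E$, and its kernel on $E$ has dimension at most $\Delta$. Thus $c_l(a,\cO_a)\leq c_l(a,\cJ)+\Delta$.

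\emph{Gaussian model.} Let $\bSig$ and $\bSig'$ be the output covariance matrices for $\cJ$ and for $\cO_a$, and let $\mathbf{h}_j$ be the gain vector of relay $j$. For $j\in\cO_a\setminus\cJ$, we have $\log(1+\mathbf{h}_j^*\bSig^{-1}\mathbf{h}_j)\leq\Delta$, which means that $\mathbf{h}_j\mathbf{h}_j^*\preceq(2^\Delta-1)\bSig$. Summing over at most $n$ relays gives $\bSig'\preceq n2^\Delta\bSig$.

The conditional variance of $Y_{v_l}$ given the other outputs is the minimum of $\mathbf{y}^*\bSig\mathbf{y}$ over the vectors with $y_{v_l}=1$. It therefore grows by a factor at most $n2^\Delta$ when $\bSig$ is replaced by $\bSig'$. Since $c_l$ is the logarithm of this variance, $c_l(a,\cO_a)\leq c_l(a,\cJ)+\Delta+\log n$. This proves the lemma.

\end{document}
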